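# The Five-Quarters Law: What Training on Short Swap Compositions Leaves Undetermined

Claude

*Autonomous unpublished manuscript*

## Abstract

Guidance-aware training compares a model's scores under a base document with its scores after output bindings are swapped. The model is then tested on compositions of swaps. We determine how much of its behavior such training leaves unconstrained. For scorers that combine at most $d$ binding rules at a time, we study the *blind fraction*: the share of directions in scorer space that vanish on every composition of at most $k$ swaps. In a fixed-feature proxy with isotropic initial error, this is exactly the share of error that survives training. Counting views suggests that $k=d+1$ should suffice in a large sibling group. The transition instead occurs at $k=5d/4$ whenever $d$ grows and is sublinear in the group size. For each fixed $d$, we obtain the complete limiting curve in terms of a random perfect matching. Cycles of length at most four attain this curve, whereas cycles of length at most three need depth $3d/2$. We also determine how the label hierarchy changes the constant.

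## 1 Introduction

A classifier that follows written guidance should change its answer when the guidance assigns a class to a new output. SIGMA (Anonymous, 2027) teaches this behavior by swapping two sibling bindings and aligning the centered scores of the two views. Its evaluation composes up to eight swaps.

The obstacle to explaining this transfer is that *every training comparison starts from the same base document*. Equivariance under swaps implies equivariance under their products if it holds at every document. At a single document, it need not. SIGMA's composition bound, its Eq. (7), accordingly sums residuals that training does not observe. Its conclusion leaves open which edits best support transfer.

We ask: *If training may compose $k$ swaps, what fraction of the scorer remains undetermined, and which compositions reduce that fraction?* We answer for scorers that are polynomials of degree $d$ in the binding rules.

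Our contributions are as follows:

- **An exact depth profile.** For a sibling group of size $b$, the blind fraction is within $9d^2/b$ of an explicit tail probability, for every depth and every bound on cycle length (Theorem 4.2).
- **A cutoff at $5d/4$.** When $d\to\infty$ and $d=o(b)$, almost all directions are undetermined below this depth and almost none above it. The transition is Gaussian when $d=o(b^{2/3})$ (Theorem 4.3).
- **The role of edits and hierarchies.** Four-cycles lower the required depth, while longer cycles give no further gain in the limiting profile. The hierarchy moves the cutoff constant between $1$ and $3/2$ (Theorem 4.4; Section 5).

## 2 Related Work

**Consistency and equivariance.** Elesedy & Zaidi (2021) and Yang et al. (2023) quantify the statistical benefits of equivariance and consistency. SIGMA's proxy assumes a positive definite paired Gram matrix, so every parameter is already identified. We study the kernel that this assumption excludes. Abbe et al. (2023) study extrapolation from restricted parts of the Boolean cube, including Hamming balls. On the cube, the ball of radius $d$ determines every polynomial of degree $d$.

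**Polynomials on permutations.** Ellis et al. (2011) describe low-degree functions on the symmetric group through its representations. Doty (2021) and Rhoades (2024) give bases governed by increasing subsequences. The closest results compute the dimension of low-degree polynomials restricted to special sets of permutations. Liu et al. (2024) treat involutions and their conjugacy classes, and Li et al. (2026) treat derangements. The involution case of Theorem 4.2 follows in the limit from Liu et al. To our knowledge, neither the profile for products of $k$ arbitrary transpositions nor its cutoff was known.

**Determinantal ideals.** Our proof uses powers of the ideal of $2\times2$ minors of a symmetric matrix. Their decomposition belongs to the theory of Abeasis (1980), which parallels De Concini et al. (1980). Lemma B.1 is the multilinear case, with a proof included for completeness. The sign change that leads to it is the standard transpose duality (Sam & Snowden, 2012). The new steps identify swap depth with a filtration built from these powers and transfer its dimensions to the symmetric group.

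## 3 Preliminary Study

Let $x_{ij}(\pi)=\mathbf 1[\pi(i)=j]$ record whether class $i$ is bound to output $j$. Write $P_\pi e_i=e_{\pi(i)}$.

**Diagnostic.** Take three siblings among $m$ candidates and an input of class 1, with centered target $\mathbf t=e_1-\mathbf 1/m$. Consider

$$\mathbf u(\pi)=P_\pi\mathbf t+(x_{12}+x_{23}+x_{31}-x_{21}-x_{32}-x_{13})(\pi)\,\mathbf t .$$

**Findings.** The added term vanishes whenever $P_\pi$ is symmetric. The scorer therefore equals the ideal scorer under the base guidance, every single swap, and every product of disjoint swaps. At $\pi=(1\,2\,3)$, it equals $e_2+3e_1$ up to centering and returns the outdated answer.

Such terms are plentiful. A group of size $b$ contributes $(b-1)^2$ nonconstant first-order directions, of which $\binom{b-1}{2}$ are invisible to single swaps (Appendix B.5). SIGMA's CLINC150 hierarchy has ten groups of fifteen. For each score coordinate, 910 of the 1,961 directions of degree at most one are invisible.

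**Implication.** Some errors require deeper edits, whatever the penalty. For fixed $d$ and $k$, a large group has order $b^{2k}$ views of depth $k$ and order $b^{2d}$ unknowns of degree $d$. Views thus far outnumber unknowns at depth $d+1$. The next section shows that, for large $d$, they still determine almost nothing.

## 4 Method

### 4.1 Edit Depth and Blind Spaces

**Edits and scorers.** Sibling swaps generate $G=S_{b_1}\times\cdots\times S_{b_J}$. The *depth* $|\pi|$ is the least number of sibling swaps whose product is $\pi$. A cycle of length $h$ contributes $h-1$. Let $\mathcal E_k$ contain the permutations of depth at most $k$. Let $\mathcal E_k^L$ contain those members whose cycles have length at most $L$, so $\mathcal E_k^\infty=\mathcal E_k$. SIGMA trains on $\mathcal E_1$.

Let $V_d$ be the space of real functions on $G$ given by polynomials of degree at most $d$ in the $x_{ij}$. We consider centered scorers in $V_d\otimes\mathbf 1^\perp$ for a fixed input, with $d\ge1$. The model $P_gW\phi(x)+a$ in SIGMA's Appendix B.6 is a subfamily of the case $d=1$. As in that model, reordering the rules has no effect.

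**Blind fraction.** For an edit family $\mathcal E\subseteq G$, define

$$N_d(\mathcal E)=\{f\in V_d:f|_{\mathcal E}=0\},\qquad \beta_d(\mathcal E)=\frac{\dim N_d(\mathcal E)}{\dim V_d}.\tag{1}$$

Every subfamily of $\mathcal E_k$ has blind fraction at least $\beta_d(\mathcal E_k)$.

### 4.2 The Error That Survives Alignment

Fix $\mathbf t\in\mathbf 1^\perp$ and put $\boldsymbol\delta(\pi)=\mathbf u(\pi)-P_\pi\mathbf t$. Measure error by $\|\boldsymbol\delta\|^2=\mathbb E_\pi\|\boldsymbol\delta(\pi)\|_2^2$, with $\pi$ uniform on $G$. For an edit law $\rho$, SIGMA's squared-loss proxy becomes

$$\mathbb E_{\pi\sim\rho}\Big[\tfrac14\|\boldsymbol\delta(\mathrm{id})\|_2^2+\tfrac14\|\boldsymbol\delta(\pi)\|_2^2+\tfrac\lambda2\|\mathbf u(\pi)-P_\pi\mathbf u(\mathrm{id})\|_2^2\Big].\tag{2}$$

**Proposition 4.1 (Surviving error).** *Let $\mathcal E=\{\mathrm{id}\}\cup\operatorname{supp}\rho$. Let the initial error $\boldsymbol\delta_0$ be a mean-zero isotropic Gaussian in $V_d\otimes\mathbf 1^\perp$, with $\mathbb E\|\boldsymbol\delta_0\|^2=1$. For every $\lambda\ge0$, gradient flow on (2) in orthonormal coordinates has limiting expected error $\beta_d(\mathcal E)$. No additive correction computed from $\boldsymbol\delta_0|_{\mathcal E}$ has smaller expected error.*

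Appendix A.2 gives the short proof. The limiting error vanishes at the base guidance, so it is also the equivariance residual of the trained scorer.

### 4.3 The Depth Profile and Its Cutoff

Let $f^\nu$ count the standard Young tableaux of shape $\nu$, and let $2\mu$ double every part of $\mu$. Draw $Q\sim\operatorname{Bin}(d,1/2)$. Given $Q=q$, draw a partition $\mu\vdash q$ with probability $f^{2\mu}/(2q-1)!!$. Define

$$K_d=d+\max\{\lceil Q/2\rceil,\ \mu_1\},\tag{3}$$

where $\mu_1=0$ if $q=0$. By the Robinson–Schensted correspondence, $\mu_1$ is distributed as half the length of the longest decreasing subsequence of a uniform fixed-point-free involution on $2q$ points.

For restricted cycle lengths, set $K_d^L=K_d$ when $L\ge4$, and set $K_d^3=d+Q$. Set $K_d^2=d$ if $Q=0$ and $K_d^2=\infty$ otherwise.

**Theorem 4.2 (Depth profile).** *Let $G=S_b$. For all integers $d\ge1$, $k\ge0$ and all $2\le L\le\infty$,*

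$$\left|\beta_d(\mathcal E_k^L)-\Pr[K_d^L>k]\right|\le\frac{9d^2}{b}.\tag{4}$$

The cutoff holds well beyond the range in which (4) is informative.

**Theorem 4.3 (Five-quarters law).** *Let $G=S_b$, with $d\to\infty$ and $d=o(b)$. For every fixed $\epsilon>0$,*

$$\beta_d(\mathcal E_k)\longrightarrow\begin{cases}1,&k\le(5/4-\epsilon)d,\\0,&k\ge(5/4+\epsilon)d.\end{cases}\tag{5}$$

*If also $d=o(b^{2/3})$ and $k=5d/4+z\sqrt d/4+o(\sqrt d)$, then $\beta_d(\mathcal E_k)\to\Pr[\xi>z]$, where $\xi$ is standard normal.*

**Where the constant comes from.** Each rule variable has a symmetric and an antisymmetric part. A typical direction of degree $d$ has about $d/2$ factors of each kind. One swap measures a symmetric factor. A three-cycle measures an antisymmetric factor at a cost of two swaps. A four-cycle costs three swaps and measures a particular quadratic expression in antisymmetric factors. Products of these expressions span almost all of the antisymmetric part. The total cost is therefore $d/2+3(d/4)=5d/4$. Appendices B.1–B.4 prove this and show that no other edits do better.

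### 4.4 What the Hierarchy Changes

**Theorem 4.4 (Several sibling groups).** *Let $G=(S_b)^J$, with $b\ge2$.*

*(a) For fixed $d,k,b$ and $J\to\infty$,*

$$\beta_d(\mathcal E_k)\to\Pr\Big[d+\operatorname{Bin}\Big(d,\frac{b-2}{2b-2}\Big)>k\Big].$$

*(b) For fixed $d,k,J$ and $b\to\infty$, we have $\beta_d(\mathcal E_k)\to\Pr[H>k]$. Here $(D_1,\dots,D_J)$ is multinomial with $d$ trials and equal probabilities, and $H$ is a sum of conditionally independent variables with laws $K_{D_v}$. If subsequently $d,J\to\infty$ with $d/J\to\theta\in(0,\infty)$, then $H/d$ converges in probability to*

$$\gamma(\theta)=\theta^{-1}\,\mathbb E K_{\operatorname{Poisson}(\theta)}.$$

*This constant tends to $3/2$ as $\theta\to0$ and to $5/4$ as $\theta\to\infty$.*

## 5 Consequences

### 5.1 Exact Limiting Values

Table 1: **Blind fraction as the sibling group grows.** Entries are exact evaluations of (3). The limit is one for $k<d$.

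| Degree | $k=d$ | $d+1$ | $d+2$ | $d+3$ | $d+4$ |
|---|---|---|---|---|---|
| 1 | 1/2 | 0 | 0 | 0 | 0 |
| 2 | 3/4 | 1/12 | 0 | 0 | 0 |
| 3 | 7/8 | 1/4 | 1/120 | 0 | 0 |
| 4 | 15/16 | 7/16 | 7/240 | 1/1680 | 0 |
| 5 | 31/32 | 29/48 | 1/12 | 3/1120 | 1/30240 |

At degree five and depth six, views outnumber unknowns by a factor of order $b^2$. About 60% of directions nevertheless remain blind.

### 5.2 Choosing Edits and Hierarchies

**Cycle lengths.** In the limit of Table 1, disjoint swaps determine at most a $2^{-d}$ share of directions, however many are composed. This agrees with the Hilbert series of Liu et al. (2024, Corollary 3.6). For $d\to\infty$ with $d=o(\sqrt b)$, adding three-cycles gives a cutoff at $3d/2$. Adding four-cycles lowers it to $5d/4$, which is optimal among all edit families.

**Group sizes.** When groups greatly outnumber the degree, the typical depth is $d$ for sibling pairs and rises toward $3d/2$ with group size. It falls to $5d/4$ when many interacting rules share each large group. Sharing matters because a four-cycle can combine two factors only within one group.

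**Evaluation.** Two independent draws from SIGMA's swap law on CLINC150 form a three-cycle with probability $26/1050\approx2.5\%$. Every other outcome is an involution, on which all functions in $N_1(\mathcal E_1)$ vanish. Random two-swap tests therefore rarely expose these errors.

### 5.3 Scope

The dimension formulas need no distribution on scorers. Their interpretation as error assumes a fixed input, exact targets, and isotropic initialization. They do not estimate the interaction degree of a language model or the effect of sharing parameters across inputs. Bound (4) is uninformative at the group sizes of SIGMA's benchmarks, although the count in Section 3 is exact there. An explicit binding lookup, as in SIGMA-F, avoids the problem by restricting the scorer class.

## 6 Conclusion

Alignment around one base document leaves a computable fraction of a polynomial scorer undetermined. In a large sibling group, this fraction drops at five quarters of the interaction degree. The limiting profile is attained by cycles of lengths two, three, and four. The location of the transition when the degree is proportional to the group size remains open.

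## A Technical Details

### A.1 Representation-Theoretic Facts

For $\nu\vdash n$, write $[\nu]$ for the corresponding real, absolutely irreducible representation of $S_n$. Its dimension is $f^\nu$. A prime denotes the conjugate partition, and $\unrhd$ denotes dominance. We use the hook-length formula and four further facts. The first three are classical (Macdonald, 1995).

**(F1) Young's rule.** The module $[\nu]$ has a nonzero vector fixed by the Young subgroup $S_\alpha$ exactly when $\nu\unrhd\alpha$. It has a nonzero vector on which $S_\alpha$ acts by sign exactly when $\nu\unlhd\alpha'$. In particular, it has a nonzero vector negated by each of $c$ given disjoint transpositions exactly when $\nu_1\le n-c$.

**(F2) Pieri's rule.** The permutation module on injective $d$-tuples from $[b]$ decomposes under $S_b\times S_d$ as $\bigoplus[\nu]\otimes[\mu]$. The sum runs once over pairs $\mu\vdash d$, $\nu\vdash b$ such that $\mu\subseteq\nu$ and $\nu/\mu$ has at most one box per column.

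**(F3) Matchings.** The permutation module on perfect matchings of $2q$ points is $\bigoplus_{\mu\vdash q}[2\mu]$.

**(F4) Degree** (Ellis et al., 2011). On $S_b$, we have $V_d=\bigoplus_{j\le d}U_j$, where $U_j$ is spanned by the matrix coefficients of the $[\nu]$ with $\nu_1=b-j$.

### A.2 Proof of Proposition 4.1

The penalized difference equals $\boldsymbol\delta(\pi)-P_\pi\boldsymbol\delta(\mathrm{id})$. Hence (2) is a positive semidefinite quadratic form in $\boldsymbol\delta$, with kernel $N_d(\mathcal E)\otimes\mathbf 1^\perp$. Gradient flow converges to the orthogonal projection $\Pi\boldsymbol\delta_0$ onto this kernel. Isotropy gives $\mathbb E\|\Pi\boldsymbol\delta_0\|^2=\beta_d(\mathcal E)$.

Any correction $\mathbf h$ computed from $\boldsymbol\delta_0|_{\mathcal E}$ depends only on $(I-\Pi)\boldsymbol\delta_0$. This vector is independent of the mean-zero vector $\Pi\boldsymbol\delta_0$. Thus

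$$\mathbb E\|\boldsymbol\delta_0+\mathbf h\|^2=\beta_d(\mathcal E)+\mathbb E\|(I-\Pi)\boldsymbol\delta_0+\mathbf h\|^2.\qquad\square$$

## B Theoretical Analysis and Proofs

**Proof roadmap.** Appendix B.1 computes a filtration on polynomials indexed by directed matchings. Appendix B.2 shows that this filtration describes exactly what edits of a given depth measure. Appendix B.3 expresses relative dimensions in $U_d$ as averages over random products of linear forms. Appendix B.4 conditions these products on their few overlapping factors, which reduces the average to the matching calculation. Until Appendix B.5, $G=S_b$.

### B.1 A Filtration on Directed Matchings

Take commuting variables $y_{ij}$ for distinct $i,j\in[2s]$. Let $\mathcal M_s$ be spanned by the monomials in which every index occurs exactly once, and declare these monomials orthonormal. We use three types of factor, each with distinct indices:

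| Type | Factor | Cost |
|---|---|---|
| 2 | $y_{ij}+y_{ji}$ | 1 |
| 3 | $y_{ij}$ | 2 |
| 4 | $y_{ij}y_{lr}+y_{jl}y_{ri}$ | 3 |

Let $F^L_{s,k}\subseteq\mathcal M_s$ be spanned by products whose factors partition the indices, have types at most $L$, and have total cost at most $k$. We omit $L$ when $L\ge4$. Call types 2 and 4 *closed*. A product with $n$ closed factors costs $2s-n$.

We first treat undirected matchings of $2q$ points, written as monomials in variables $z_{ij}=z_{ji}$. Let $I_c$ be spanned by products of $c$ minors $z_{ij}z_{lr}-z_{jl}z_{ri}$ and $q-2c$ variables, on disjoint indices. Put $I_c=0$ if $2c>q$.

**Lemma B.1 (Products of minors).** *If $0\le2c\le q$, then $I_c=\bigoplus_{\mu\vdash q,\ \mu_1\le q-c}[2\mu]$.*

*Proof.* The space $I_c$ is an $S_{2q}$-submodule. Each minor is negated by both $(i\ l)$ and $(j\ r)$. By (F1) and (F3), only components $[2\mu]$ with $2\mu_1\le2q-2c$ can occur.

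For the converse, name the points $1,\dots,q,\bar1,\dots,\bar q$. Embed $\mathbb RS_q$ by $\iota(\sigma)=\prod_i z_{\sigma(i),\bar i}$. Left and right multiplication correspond to permuting the unbarred and barred points. Hence $\iota^{-1}(I_c)$ is a two-sided ideal. It contains $\prod_{i=1}^c\big(1-(2i-1\ \ 2i)\big)$. By (F1), it therefore contains the entire simple block of every $[\nu]$ with $\nu_1\le q-c$.

Fix a tableau of shape $\mu$, where $\mu_1\le q-c$. Let $\kappa$ be the signed sum of its column group. This element acts nontrivially only on $[\nu]$ with $\nu\unlhd\mu$, so $\iota(\kappa)\in I_c$.

The polynomial $\iota(\kappa)$ is the product over columns of $\det(z_{i,\bar j})$. It is alternating separately in the unbarred and barred points of each column. These sets form a partition of type $(2\mu)'$. Its components therefore have shapes $\nu\unlhd2\mu$.

Place $\bar i$ in the same row as $i$, and let $w$ be the sum of all matchings whose edges stay within rows. This vector is fixed by a Young subgroup of type $2\mu$, so its components have shapes $\nu\unrhd2\mu$. Only the identity preserves both rows and columns, which gives $\langle w,\iota(\kappa)\rangle=1$. Thus $\iota(\kappa)$ has a nonzero component in $[2\mu]$, and $[2\mu]\subseteq I_c$. $\square$

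**Proposition B.2 (Dimensions of the filtration).** *For every $s\ge0$ and every integer $k$,*

$$\dim F^L_{s,k}\,/\dim\mathcal M_s=\Pr[K_s^L\le k].$$

*Proof.* Write $y_{ij}=g_{ij}+a_{ij}$, with $g$ symmetric and $a$ antisymmetric. A factor of type 4 equals

$$\chi=a_{ij}a_{lr}+a_{jl}a_{ri}$$

plus terms containing a factor $g$. Expanding in either direction shows that $F_{s,k}$ is spanned by the products of factors $g,\chi,a$ in which at least $2s-k$ factors are $g$ or $\chi$.

Decompose $\mathcal M_s$ according to the monomial in the $g$ variables. When that monomial has degree $s-q$, the summand is the span of the $a$-matchings on the remaining $2q$ indices. Summands with a given $q$ have total dimension $\binom sq(2s-1)!!$. Their share of $\mathcal M_s$ is thus $\binom sq2^{-s}$.

Each of the spanning products above lies in one summand. Within a summand, $F_{s,k}$ is spanned by the products with $c=\max\{0,s+q-k\}$ factors $\chi$. Order the remaining indices and apply the well-defined isomorphism

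$$a_{i_1j_1}\cdots a_{i_qj_q}\longmapsto\operatorname{sgn}(i_1,j_1,\dots,i_q,j_q)\,z_{i_1j_1}\cdots z_{i_qj_q}.$$

Rotating four indices is an odd permutation, so this map carries the subspace to $I_c$. By Lemma B.1, $[2\mu]$ occurs exactly when $2c\le q$ and $\mu_1\le q-c$. These conditions are equivalent to $s+\max\{\lceil q/2\rceil,\mu_1\}\le k$. Counting dimensions with (F3) proves the case $L\ge4$.

For $L=3$, there are no factors $\chi$. A summand is included entirely if $s+q\le k$ and is absent otherwise. For $L=2$, only the summands with $q=0$ occur, at cost $s$. $\square$

### B.2 What an Edit Can Measure

Given $\pi\in S_b$ and distinct points $\mathbf c=(c_1,\dots,c_{2s})$, form a directed graph on $[2s]$. It has an arc $i\to j$ when $i\ne j$ and $\pi(c_i)=c_j$. Let $w(\pi,\mathbf c)\in\mathcal M_s$ be the sum of the matching monomials whose arcs all belong to this graph.

**Lemma B.3 (No edit measures more).** *If $\pi\in\mathcal E_k^L$, then $w(\pi,\mathbf c)\in F^L_{s,k}$.*

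*Proof.* The components of the graph are paths and cycles. If one has an odd number of vertices, then $w=0$. Otherwise $w$ factors over components. A path contributes one monomial, and a cycle contributes the sum of its two alternating matchings.

Let $n$ be the number of cycle components. No selected point is fixed, since it would form an odd component. A cycle of $\pi$ containing $h$ selected points contributes at least $h$ to $|\pi|$, unless all its points are selected. In that case it contributes $h-1$. Therefore $k\ge|\pi|\ge2s-n$.

It remains to write each cycle's contribution as a combination of products containing a closed factor. Work modulo such products on the cycle's $2h$ indices. The monomial $y_{i_1i_2}\cdots y_{i_{2h-1}i_{2h}}$ then changes sign under the position permutations

$$(2r-1\ \ 2r)\qquad\text{and}\qquad(2r-1\ \ 2r\ \ 2r+1\ \ 2r+2).$$

These permutations are odd and generate $S_{2h}$, so the monomial is alternating in its indices. The two matchings of the cycle differ by a rotation of $2h$ positions, which is odd. Their sum vanishes in the quotient.

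Thus $w$ is a combination of products with at least $n$ closed factors, each of cost at most $k$. If $L=3$, all cycle components have length two, so type 4 is unnecessary. If $L=2$, every component is a two-cycle, so only type 2 occurs. $\square$

**Symbols of signed edit combinations.** Let $X_\pi=(x_{ij}(\pi))=P_\pi^\top$, and let $Y$ be a matrix of indeterminates. On homogeneous polynomials of degree $d$ in $Y$, use the inner product $[p,p']=p(\partial)p'$. For two products of linear forms, it is the permanent of the matrix of their pairwise inner products.

For $\omega=\sum_\pi\omega(\pi)\pi\in\mathbb RS_b$, put

$$\widehat\omega(Y)=\sum_\pi\omega(\pi)\exp\langle Y,X_\pi-I\rangle .$$

We say that $\omega$ has *symbol* $p$ of degree $d$ if $\widehat\omega$ equals the homogeneous polynomial $p$ plus terms of higher degree. Let $f$ be a polynomial of degree at most $d$, with degree-$d$ part $f_d$. Taylor's formula then gives

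$$\sum_\pi\omega(\pi)f(X_\pi)=(\widehat\omega(\partial)f)(I)=[p,f_d].\tag{B.1}$$

If $\pi$ and $\sigma$ move disjoint sets, then $X_{\pi\sigma}-I=(X_\pi-I)+(X_\sigma-I)$. Consequently, for combinations acting on disjoint sets, symbols multiply and depths add.

A *pair* is an ordered pair $C=(i,i')$ of distinct points, with unit vector $v_C=(e_i-e_{i'})/\sqrt2$. Give its first point sign $+1$ and its second point sign $-1$. A *list* is a sequence of disjoint pairs. For two lists $A,B$ of equal length, which may overlap each other, define

$$\Phi_{A,B}(Y)=\prod_r v_{A_r}^\top Yv_{B_r}.$$

**Lemma B.4 (Realizing the measurements).**

*(i) Let $C_1,\dots,C_{2s}$ be disjoint pairs, and substitute $y_{ij}=v_{C_i}^\top Yv_{C_j}$. Every element of $F^L_{s,k}$ is the symbol of a combination of members of $\mathcal E_k^L$ that move only points of these pairs.*

*(ii) For lists $A,B$ of length $t$, the polynomial $\Phi_{A,B}$ is the symbol of a combination of members of $\mathcal E_{4t}$ that move only points of these lists.*

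*Proof.* For (i), multiplicativity reduces the claim to single factors.

*Type 2.* Sum the four transpositions joining $C_i$ to $C_j$, weighted by the products of their point signs. The constant term and the diagonal linear terms cancel. The symbol is $2(y_{ij}+y_{ji})$.

*Type 3.* Rename the points so that $C_i=(1,2)$ and $C_j=(3,4)$. The combination $(1\,3\,2)-(1\,4\,2)-(2\,3)+(2\,4)$ has symbol $Y_{13}-Y_{14}-Y_{23}+Y_{24}=2y_{ij}$.

*Type 4.* Sum the sixteen cycles $(c_i\,c_j\,c_l\,c_r)$ with one point from each of the four pairs, again weighted by signs. Any monomial that omits a pair cancels. No terms of degree below two remain. In degree two, only products of opposite arcs remain. The symbol is $4(y_{ij}y_{lr}+y_{jl}y_{ri})$.

For (ii), choose a permutation $\pi_0$ of the at most $4t$ listed points that maps each $A_r$ to $B_r$ in order. Let $\tau_r$ transpose $A_r$. Right multiplication by $\prod_{r\in S}\tau_r$ changes $X_{\pi_0}$ by $-2\sum_{r\in S}v_{A_r}v_{B_r}^\top$. Hence $\omega=\pi_0\prod_r(1-\tau_r)$ satisfies

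$$\widehat\omega(Y)=e^{\langle Y,X_{\pi_0}-I\rangle}\prod_r\big(1-e^{-2v_{A_r}^\top Yv_{B_r}}\big).$$

Its symbol is $2^t\Phi_{A,B}$. $\square$

### B.3 Dimensions as Averages over Random Lists

Assume $b\ge8d$. Let $\mathcal W$ be the span of the $\Phi_{A,B}$ over lists of length $d$, with inner product $[\cdot,\cdot]$. Put $Z_d=d!\binom bd^2$.

**Lemma B.5 (Near isotropy).** *Evaluation at $Y=X_\pi$ is an isomorphism $\mathcal W\to U_d$. For independent uniform lists $A,B$ and any subspace $W\subseteq\mathcal W$, the orthogonal projection $\Pi_W$ satisfies*

$$\left|\mathbb E\|\Pi_W\Phi_{A,B}\|^2-\frac{\dim W}{\dim U_d}\right|\le\frac{4d}b.\tag{B.2}$$

*Moreover, $(1-4d/b)Z_d\le\dim U_d\le Z_d$ and $\dim V_{d-1}/\dim V_d\le d/b$.*

*Proof.* Let $v_A=v_{A_1}\otimes\cdots\otimes v_{A_d}$, and let $\mathcal H$ be the span of these tensors. It is a submodule of the module in (F2).

Each $v_A$ is negated by $d$ disjoint transpositions, so only shapes with $\nu_1\le b-d$ occur in $\mathcal H$. In (F2), the $b-d$ added boxes occupy distinct columns. This forces $\nu=(b-d,\mu)$. The vectors $\sigma v_A$, for $\sigma\in S_d$, are orthonormal and span a regular representation, so every $\mu$ occurs. Thus

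$$\mathcal H\cong\bigoplus_{\mu\vdash d}[(b-d,\mu)]\otimes[\mu],\qquad \operatorname{End}_{S_d}(\mathcal H)=\bigoplus_{\mu\vdash d}\mathcal C_\mu,$$

where $\mathcal C_\mu=\operatorname{End}([(b-d,\mu)])\otimes I$.

Define

$$R_{A,B}=\frac1{\sqrt{d!}}\sum_{\sigma\in S_d}(\sigma v_B)(\sigma v_A)^\top\in\operatorname{End}_{S_d}(\mathcal H).$$

The Hilbert–Schmidt inner products of these operators are

$$\langle R_{A,B},R_{A',B'}\rangle=\sum_\sigma\prod_r\langle v_{A_r},v_{A'_{\sigma(r)}}\rangle\langle v_{B_r},v_{B'_{\sigma(r)}}\rangle=[\Phi_{A,B},\Phi_{A',B'}].$$

Hence $\Phi_{A,B}\mapsto R_{A,B}$ extends to an isometric embedding of $\mathcal W$. Also $\langle R_{A,B},P_\pi^{\otimes d}\rangle=\sqrt{d!}\,\Phi_{A,B}(X_\pi)$.

The operator $\sqrt{d!}\,R_{A,B}$ is an equivariant isometry between two regular representations of $S_d$, extended by zero. The $[\mu]$-isotypic part of a regular representation has dimension $(f^\mu)^2$. The component of $R_{A,B}$ in $\mathcal C_\mu$ therefore has squared norm $(f^\mu)^2/d!$.

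The spaces $\mathcal C_\mu$ are inequivalent absolutely irreducible modules for $S_b\times S_b$, which preserves the law of $(A,B)$. By Schur's lemma, the second-moment operator $\Sigma$ of $R_{A,B}$ acts on $\mathcal C_\mu$ as the scalar

$$\frac{(f^\mu)^2}{d!\,(f^{(b-d,\mu)})^2}.$$

These scalars are positive, so the $R_{A,B}$ span $\bigoplus_\mu\mathcal C_\mu$. Fact (F4) and the linear independence of matrix coefficients give the claimed isomorphism.

The hook-length formula gives

$$\frac{f^{(b-d,\mu)}}{\binom bd f^\mu}=\prod_{j=1}^{\mu_1}\frac{b-d-j+1}{b-d-j+1+\mu'_j}\in\Big[1-\frac d{b-2d+1},\,1\Big]\subseteq\Big[1-\frac{2d}b,\,1\Big].$$

Squaring and using $\sum_\mu(f^\mu)^2=d!$ proves the bounds on $\dim U_d$. It also gives

$$\Sigma\succeq I/Z_d\succeq(1-4d/b)\,I/\dim U_d .$$

Since $\operatorname{tr}\Sigma=1$, taking traces on $W$ and $W^\perp$ proves (B.2).

Finally, $Z_{j-1}/Z_j=j/(b-j+1)^2\le2d/b^2\le1/2$ for $1\le j\le d$. Hence $\dim V_{d-1}\le(4d/b^2)Z_d$. Since $\dim V_d\ge Z_d/2$, the ratio is at most $8d/b^2\le d/b$. $\square$

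### B.4 Proofs of the Profile and Cutoff

Keep $b\ge8d$ and the independent uniform lists $A,B$. Call an index $r$ *overlapping* if $A_r$ meets a pair of $B$, or $B_r$ meets a pair of $A$. Let $T$ count these indices. The lists share $4d^2/b$ points in expectation, and each shared point affects at most two indices. Therefore

$$\Pr[T>0]\le4d^2/b,\qquad\mathbb ET\le8d^2/b.\tag{B.3}$$

**Proposition B.6 (Two-sided comparison).** *Draw $K_{d-T}$ conditionally on $T$ according to (3). Then*

$$\Pr[K_{d-T}>k]-\frac{5d}b\ \le\ \beta_d(\mathcal E_k)\ \le\ \Pr[K_{d-T}+4T>k]+\frac{5d}b.\tag{B.4}$$

*Proof.* Let $\underline N\subseteq\mathcal W$ consist of the polynomials that vanish on $\mathcal E_k$. Let $\overline N\subseteq\mathcal W$ consist of those that agree there with a polynomial of degree below $d$. Since $V_d=V_{d-1}\oplus U_d$,

$$\dim\underline N\le\dim N_d(\mathcal E_k)\le\dim\overline N+\dim V_{d-1}.\tag{B.5}$$

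Condition on the overlapping indices, their pairs, and the unordered collection of all remaining pairs. Put $s=d-T$ and enumerate that collection as $C_1,\dots,C_{2s}$. These pairs are disjoint from one another and from the pairs at overlapping indices. Their assignment to the remaining list positions is uniform.

Let $\Psi$ be the product of the overlapping factors, and put $y_{ij}=v_{C_i}^\top Yv_{C_j}$. Conditionally, $\Phi_{A,B}$ is $\Psi$ times a uniform monomial of $\mathcal M_s$. The factors of $\Psi$ and the $y_{ij}$ together form an orthonormal family of linear forms. Thus $\Phi_{A,B}$ is uniform on an orthonormal basis of the subspace $\mathcal B=\Psi\mathcal M_s\subseteq\mathcal W$. For every subspace $W\subseteq\mathcal W$, its conditional expected squared projection is

$$\frac{\operatorname{tr}(\Pi_W\Pi_{\mathcal B})}{\dim\mathcal M_s}\ \ge\ \frac{\dim(W\cap\mathcal B)}{\dim\mathcal M_s}.\tag{B.6}$$

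*Blind directions.* For $p\in\mathcal M_s$, expanding the pair vectors gives

$$p(X_\pi)=2^{-s}\sum_{\mathbf c\in C_1\times\cdots\times C_{2s}}\varepsilon(\mathbf c)\,\langle p,w(\pi,\mathbf c)\rangle,$$

where $\varepsilon(\mathbf c)$ is the product of the point signs. Lemma B.3 therefore implies

$$\Psi\,F_{s,k}^\perp\subseteq\underline N,\tag{B.7}$$

with the complement taken in $\mathcal M_s$.

*Measured directions.* By Lemma B.4 and multiplicativity, every element of $\Psi F_{s,k-4T}$ is the symbol of a combination supported on $\mathcal E_k$. Every element of $\overline N$ is the degree-$d$ part of a polynomial vanishing there. Equation (B.1) gives

$$\Psi\,F_{s,k-4T}\subseteq\overline N^\perp.\tag{B.8}$$

Apply (B.6) to $\underline N$ and $\overline N^\perp$, and average over the conditioning. Proposition B.2 and (B.2) yield

$$\frac{\dim\underline N}{\dim U_d}\ge\Pr[K_{d-T}>k]-\frac{4d}b,\qquad\frac{\dim\overline N}{\dim U_d}\le\Pr[K_{d-T}+4T>k]+\frac{4d}b.$$

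Combining these with (B.5) and $\dim V_{d-1}/\dim V_d\le d/b$ proves the claim. $\square$

**Proof of Theorem 4.2.** If $b<8d$, the bound exceeds one. Otherwise repeat the preceding proof with $\mathcal E_k^L$ and $F^L_{s,k}$. On the event $T=0$, we have $\Psi=1$. Lemmas B.3 and B.4(i) then give (B.7) and (B.8) for every $L$. On the event $T>0$, bound the conditional expectations in (B.6) below by zero. By (B.3), the total error is at most $\Pr[T>0]+5d/b\le9d^2/b$. $\square$

**Proof of Theorem 4.3.** A standard tableau of shape $2\mu$ with $\mu_1=j$ is determined by its $2j$ first-row entries and a standard tableau with even rows on the remaining entries. By (F3),

$$\Pr[\mu_1=j\mid Q=q]\le\frac{\binom{2q}{2j}(2q-2j-1)!!}{(2q-1)!!}=\frac{\binom qj}{(2j-1)!!}.$$

Hence $\Pr[\mu_1>q/2\mid Q=q]\le2^q/\lceil q/2\rceil!$, which tends to zero. As $s\to\infty$, it follows that $K_s=s+\lceil Q/2\rceil$ with probability tending to one. The binomial central limit theorem gives

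$$\frac{K_s-5s/4}{\sqrt s/4}\Longrightarrow\xi .\tag{B.9}$$

If $d=o(b)$, then $T/d\to0$ in probability by (B.3). Both $K_{d-T}/d$ and $(K_{d-T}+4T)/d$ therefore converge in probability to $5/4$. Equation (B.4) proves (5).

If $d=o(b^{2/3})$, then $T/\sqrt d\to0$ in probability. After centering by $5d/4$ and dividing by $\sqrt d/4$, both variables in (B.4) have the limit (B.9). This proves the Gaussian profile. $\square$

### B.5 Products of Sibling Groups

**First-order functions.** By (F4), $\dim V_1=1+(b-1)^2$ on $S_b$. On $\mathcal E_1$, the function $x_{ij}$ with $i\ne j$ is the indicator of $(i\ j)$. Restriction from $V_1$ to $\mathcal E_1$ is therefore onto, and

$$\dim N_1(\mathcal E_1)=(b-1)^2-\binom b2=\binom{b-1}2.\tag{B.10}$$

Put $\Delta(\pi)=X_\pi-I$. This matrix is additive over disjoint cycles. Comparing entries gives, for $h\ge4$,

$$\Delta(c_1\cdots c_h)=\Delta(c_1\cdots c_{h-1})+\Delta(c_1\,c_{h-1}\,c_h)-\Delta(c_1\,c_{h-1}).$$

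Two-cycles and three-cycles thus span all the $\Delta(\pi)$, and $N_1(\mathcal E_2)=0$.

**Proof of Theorem 4.4.** Let $O_r$ be the space of functions on $S_b$ that vanish at all depths below $r$. Any two flags in a finite-dimensional space have a common adapted basis. Choose one for $(V_j)$ and $(O_r)$. Assign each basis function its least degree $j$ and its greatest *order* $r$. The constant function has degree and order zero.

Products of these functions form a basis on $G=(S_b)^J$. Those with total degree at most $d$ span $V_d$. The functions vanishing on $\mathcal E_k$ form the space

$$\sum_{r_1+\cdots+r_J>k}O_{r_1}\otimes\cdots\otimes O_{r_J},$$

because both spaces are spanned by the indicators of permutations of depth above $k$. This space is also spanned by the basis products of total order above $k$. Hence $\beta_d(\mathcal E_k)$ is exactly the proportion with total order above $k$ among basis products of total degree at most $d$.

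(a) As $J\to\infty$, all but an $O(1/J)$ proportion of these products have $d$ factors of degree one and all other factors constant. By the first-order calculation, $\binom b2$ basis functions of degree one have order one. The other $\binom{b-1}2$ have order two. Their share is $(b-2)/(2b-2)$, which gives the binomial law.

(b) For fixed $j$ and $b\to\infty$, Lemma B.5 gives $(1+o(1))b^{2j}/j!$ basis functions of degree $j$. Those of lower degree are negligible in comparison. By Theorem 4.2, the order of a uniform basis function of degree $j$ converges in law to $K_j$.

A degree allocation $(d_1,\dots,d_J)$ therefore has asymptotic weight $b^{2\sum_vd_v}/\prod_vd_v!$. Allocations summing to $d$ dominate, and their normalized weights are multinomial. Given the allocation, the factors are independent. This proves convergence to the law of $H$.

When $d/J\to\theta$, the pair $(D_1,D_2)$ converges, with all moments, to independent Poisson variables of mean $\theta$. Since $0\le K_j\le2j$, exchangeability gives

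$$\mathbb EH/J\to\theta\gamma(\theta),\qquad\operatorname{Var}(H/J)\to0 .$$

Thus $H/d\to\gamma(\theta)$ in probability. As $\theta\to0$, we have $\gamma(\theta)\to\mathbb EK_1=3/2$. Equation (B.9) and the bound $K_j\le2j$ give $\mathbb EK_j/j\to5/4$, so $\gamma(\theta)\to5/4$ as $\theta\to\infty$. $\square$
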